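# A Square-Root Law for Jointly Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multichannel blind deconvolution is often approached by minimizing a sparsity measure of the deconvolved outputs. When the inputs share a support, the mixed $\ell_{2,1}$ norm has been observed to need fewer channels than the entrywise $\ell_1$ norm. We determine this gain for every support without cyclic symmetry. For an explicit index $\lambda$ of the support, the inverse filter becomes a local minimizer at about $\lambda$ channels for the $\ell_{2,1}$ objective and at about $\lambda^2$ channels for the $\ell_1$ objective. Both thresholds are sharp up to logarithmic factors and independent of the filter. For random supports and for worst-case supports, we also show that about $\lambda$ channels make the inverse filter the only global minimizer of the $\ell_{2,1}$ objective, up to sign and shift.

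## 1 Introduction

Blind deconvolution asks for a filter and its inputs when only the outputs are observed. In passive radar and in microscopy, several channels see one scene, so the inputs have a common support. The model is
$$y_l=g\circledast x_l\in\mathbb R^N,\qquad l=1,\dots,L,$$
where $\circledast$ is convolution on $\mathbb Z_N$, $N\ge3$, and the circulant matrix $\mathcal C(g)$ is invertible. The inputs vanish outside an unknown set $\Omega$ of size $K$, and their entries on $\Omega$ are independent standard Gaussians. We assume that $\Omega$ is *non-uniform*, meaning that no nonzero shift preserves it. Otherwise the filter is not identifiable.

Wang, Guo, Yang, Chen and Shi [1] estimate the inverse filter by minimizing a smoothed $\ell_{2,1}$ norm over the sphere. To compare this with the $\ell_1$ norm, divide the channels into $J=L/B$ blocks of size $B$. For $Z\in\mathbb R^{N\times L}$, let $Z_n^j$ be block $j$ of row $n$, and put $\|Z\|_{[B]}=\sum_{n,j}\|Z_n^j\|_2$. With $Y=[y_1,\dots,y_L]$, consider
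$$\min_{\|h\|_2=1}\|(Rh)\circledast Y\|_{[B]},\qquad R=\Big[\frac1L\sum_l\mathcal C(y_l)^\top\mathcal C(y_l)\Big]^{-1/2}.\tag{1}$$
The choice $B=1$ gives the $\ell_1$ objective and $B=L$ gives the $\ell_{2,1}$ objective. A *target* is a point $h$ for which $g\circledast(Rh)$ is a scaled and shifted impulse.

The first experiment of [1] shows an instance with $N=3$ in which the targets minimize the $\ell_{2,1}$ objective but not the $\ell_1$ objective. A population analysis cannot explain this, because the two objectives have proportional expectations. We therefore ask: *on the same jointly sparse data, how many channels does the joint objective save, and how does the saving depend on the support?*

The answer is governed by the *overlap index*
$$\lambda=\max_{v\ne0,\ v_0=0}\frac{\sqrt K\,\|v\|_1}{\|v\|_\Omega},\qquad \|v\|_\Omega=\sum_{n\notin\Omega}\Big(\sum_{s\in n-\Omega}v_s^2\Big)^{1/2}.\tag{2}$$
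It can be computed by minimizing a norm over a simplex. We also use
$$\delta_s=|(\Omega+s)\setminus\Omega|,\qquad\delta=\min_{s\neq0}\delta_s\ge1.$$

### 1.1 Contributions

1. We prove that the targets are local minimizers of (1) with probability at most $C(LB/\lambda^2)^{1/8}$ (Theorem 1).
2. We prove that they are sharp local minimizers with high probability once $LB\ge C\lambda^2\log^8(NL)$ (Theorem 2). For every non-uniform support, the $\ell_{2,1}$ threshold is therefore the square root of the $\ell_1$ threshold, up to logarithmic factors.
3. We prove that the targets are exactly the global minimizers of the $\ell_{2,1}$ objective, with high probability, once $L\ge C(K/\delta)\log^8N$ (Theorem 3). Up to logarithmic factors, this matches the lower bound for random supports and for the worst supports.

### 1.2 Relations to Prior Art

Preconditioned optimization on the sphere was analyzed for independent supports in [2–4]. In particular, [3] proves exact recovery through an $\ell_1$ rounding step, using polynomially many channels in $N$.

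The closest work is [1]. For $N\ge K^2$, it shows that about $\kappa^8K^6N^3$ channels place every approximate second-order stationary point of the smoothed joint objective near a target, where $\kappa$ is the condition number of $\mathcal C(g)$. Its theoretical comparison with [4] is between upper bounds obtained under different input models. We prove matching upper and lower bounds under one model, with exact recovery and no dependence on $\kappa$. Unlike [1], we do not exclude other local minimizers or guarantee that an algorithm finds a target.

Li, Lee and Bresler [5] showed that identifiability requires $L\ge(N-1)/(N-K)$, and that $L\ge K$ suffices for generic inputs on a non-uniform support. They nearly closed this gap for generic dictionaries [6], a setting that does not cover the Fourier matrix. For random supports, Theorem 3 shows that the $\ell_{2,1}$ estimator comes within a polylogarithmic factor of their necessary count.

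Local exactness of $\ell_1$ minimization has been studied in dictionary learning [7–10], and our first-order condition is of the kind used there. We construct the dual certificate by the golfing method of Gross [11]; a related construction appears in [8]. Here the certificate needs weights adapted to $\Omega$, and the row norms couple all channels. The chaining argument behind Theorem 3 adapts that of Krahmer, Mendelson and Rauhut [12].

### 1.3 Notations and Organization

The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in hypotheses are taken sufficiently large. Indices lie in $\mathbb Z_N$, and $e_s$ is the impulse at $s$. The input matrix $X=[x_1,\dots,x_L]$ has rows $X_n$, so $(u\circledast X)_n=\sum_su_sX_{n-s}$. Put
$$V=\{v\in\mathbb R^N:v_0=0\},\qquad \Gamma_s=(\Omega+s)\setminus\Omega,\qquad \sigma_n(u)=\Big(\sum_{s\in n-\Omega}u_s^2\Big)^{1/2}.$$
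Then
$$\sigma_n(u)\le\|u\|_2,\qquad\sum_n\sigma_n(u)^2=K\|u\|_2^2,\qquad\sum_{n\notin\Omega}\sigma_n(u)^2=\sum_s\delta_su_s^2.$$
For $W\in\mathbb R^{N\times L}$, define $W\star X\in V$ by $(W\star X)_s=\sum_n\langle W_n,X_{n-s}\rangle$ for $s\ne0$. Thus $\langle W,v\circledast X\rangle=\langle W\star X,v\rangle$ for $v\in V$.

Section 2 collects preliminaries. Section 3 proves the local law and Section 4 the global theorem. Section 5 gives examples and Section 6 concludes. Four technical lemmas are proved in the Supplementary Material.

## 2 Preliminaries

### 2.1 Reparameterization and Preconditioning

**Lemma 1.** *Almost surely, the map $h\mapsto u=\mathcal C(g)Rh$ is a linear isomorphism, and on the sphere the objective of (1) equals $\sqrt L\,\Phi_B(u)$, where*
$$\Phi_B(u)=\frac{\|u\circledast X\|_{[B]}}{\|u\circledast X\|_F}.$$

*Proof.* Almost surely no Fourier coefficient of $x_1$ vanishes, so $R$ exists. We have $(Rh)\circledast Y=u\circledast X$. The definition of $R$ gives $\|u\circledast X\|_F^2=\sum_l\|\mathcal C(y_l)Rh\|_2^2=L$. ∎

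The filter thus drops out exactly. Since $\Phi_B$ is invariant under shifts and nonzero scalings, it suffices to study the target $u=e_0$. If $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^B$, then $\mathbb E\|u\circledast X\|_{[B]}=J\,\mathbb E\chi\sum_n\sigma_n(u)$. The block size affects this expectation only through a constant factor.

### 2.2 Properties of the Overlap Index

For $s\neq0$, define the weight
$$w_s=\frac14\Big(\frac{\sqrt K}{\lambda}+\frac{\delta_s}{\sqrt K}\Big),\qquad\text{so that}\qquad w_s\ge\frac{\sqrt K}{4\lambda},\quad w_s^2\ge\frac{\delta_s}{4\lambda}.\tag{3}$$

**Lemma 2.** *The following statements hold.*

1) *For $v\in V$, $\|v\|_\Omega\ge K^{-1/2}\sum_s\delta_s|v_s|$.*

2) *$\max\{\sqrt K/\delta,\ (N-1)/(N-K)\}\le\lambda\le K/\delta$.*

3) *There are numbers $\pi_{ns}$, for $s\ne0$ and $n\in\Gamma_s$, such that*
$$\sum_{n\in\Gamma_s}\pi_{ns}=1\quad(s\neq0),\qquad\sum_{s\in n-\Omega}\pi_{ns}^2w_s^2\le1\quad(n\notin\Omega).$$

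*Proof.* For 1), sum the inequality $\sigma_n(v)\ge K^{-1/2}\sum_{s\in n-\Omega}|v_s|$ over $n\notin\Omega$. This also gives the upper bound in 2). The lower bounds follow by inserting $v=e_s$ and $v=\sum_{s\ne0}e_s$ in (2).

By 1) and (2), $\sum_sw_s|v_s|\le\frac12\|v\|_\Omega$. Hence the smooth function
$$\sum_{n\notin\Omega}\sqrt{1+\sigma_n(v)^2}-\sum_{s\ne0}w_sv_s$$
is coercive on $V$. At a minimizer, set $\pi_{ns}=v_s/\big(w_s\sqrt{1+\sigma_n(v)^2}\big)$. The first property in 3) is the vanishing of the gradient. The second sum equals $\sigma_n(v)^2/(1+\sigma_n(v)^2)\le1$. ∎

### 2.3 Probabilistic Tools

Besides Gaussian concentration and scalar Bernstein and Chernoff bounds, we use the following results.

**(T1)** [13] Let $\epsilon_i$ be independent uniform signs and $t\ge1$. Each of the bounds $|\sum_ic_i\epsilon_i|\le C\sqrt t\,\|c\|_2$ and $|\sum_{i\ne j}c_{ij}\epsilon_i\epsilon_j|\le Ct\|c\|_F$ fails with probability at most $e^{-t}$.

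**(T2)** [14, Theorem 2.7] Let $m$ centered variables $\zeta_i$ have a dependency graph of degree at most two, and let their sum have variance one. The distribution function of the sum differs from the standard normal one by at most $Cm\max_i\mathbb E|\zeta_i|^3$.

**(T3)** [15, Theorem 1.1] Let $A_l$ be independent positive semidefinite matrices of order at most $N$, with $\|A_l\|\le a$ and $\sum_l\mathbb EA_l\succeq0.99I$. Then $\sum_lA_l\succeq\frac78I$ with probability at least $1-Ne^{-c/a}$.

**(T4)** [12, Theorem 1.1 and Section 4] Let $\gamma\in\mathbb R^N$ be standard Gaussian, and fix $m\ge CK\log^4N$ rows of $\mathcal C(\gamma)$. With probability at least $1/2$, every submatrix formed by these rows and at most $K$ columns has spectral norm at most $2\sqrt m$.

**(T5)** (Dual Sudakov inequality, [16, Section 3.3].) For any norm on $\mathbb R^N$, the Euclidean unit ball has an $a$-net in that norm whose cardinality has logarithm at most $C(\mathbb E\|\gamma\|/a)^2$.

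## 3 Local Exactness

Throughout this section, $\beta=\sqrt{KL}/B$ and $\Lambda=\log(NL)$.

### 3.1 First-Order Condition

Let $\tau=\|X\|_{[B]}/\|X\|_F^2$. This is the minimizer of $t\mapsto\sum_{n\in\Omega,j}(1-t\|X_n^j\|_2)^2$. Define a matrix $U$, vanishing outside $\Omega$, a vector $b$, and a seminorm $\mathcal L$ by
$$U_n^j=\big(\|X_n^j\|_2^{-1}-\tau\big)X_n^j,\qquad b=U\star X,\qquad \mathcal L(v)=\sum_{n\notin\Omega}\sum_j\|(v\circledast X)_n^j\|_2.$$

**Lemma 3.** *Almost surely, as $v\to0$ in $V$,*
$$\|X\|_F\big[\Phi_B(e_0+v)-\Phi_B(e_0)\big]=\mathcal L(v)+\langle b,v\rangle+O(\|v\|_2^2).$$

*Proof.* Rows outside $\Omega$ contribute exactly $\mathcal L(v)$ to the numerator. To first order, a block on $\Omega$ changes its norm by $\langle X_n^j,(v\circledast X)_n^j\rangle/\|X_n^j\|_2$, and the denominator changes by $\langle X,v\circledast X\rangle/\|X\|_F$. Expanding the quotient gives the claim. ∎

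We call $e_0$ a *sharp* local minimizer if $\mathcal L(v)+\langle b,v\rangle>0$ for every nonzero $v\in V$. The objective then grows at least linearly near the target.

The term $\mathcal L$ penalizes leakage outside the support, while $b$ is a sampling error with entries of order at most $\beta$. Larger blocks have more nearly equal norms, which makes $U$, and hence $b$, smaller.

### 3.2 Geometry below the Threshold

Let $\bar\tau=\mathbb E\chi/B$. Define $\bar U$ and $\bar b$ as above, with $\bar\tau$ in place of $\tau$.

**Lemma 4.** *Let $p$ be a probability vector supported on $\{s\ne0:\delta_s\le K/2\}$, and let $v_s=-p_s\bar b_s$. For $t>0$:*

1) *$\mathbb P(|\bar b_s|\le t\beta)\le C(t+K^{-1/2})$ whenever $p_s>0$;*

2) *$\mathbb E\mathcal L(v)\le C\beta^2\sqrt{LB/K}\,\|p\|_\Omega$;*

3) *$\mathbb P\big(\sum_sp_s(b_s-\bar b_s)^2>t^2\beta^2\big)\le C/K+C/(t\sqrt K)$.*

*Proof.* The difficulty is that $v$ depends on the data. Sign symmetry removes almost all of the resulting correlations. See Section S1. ∎

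**Theorem 1.** *For every non-uniform $\Omega$ and every $B$ dividing $L$, the targets are local minimizers of (1) with probability at most $C(LB/\lambda^2)^{1/8}$.*

*Proof.* Put $\nu=(LB/\lambda^2)^{1/8}$. We may assume $\nu\le1/2$, so that $\lambda\ge4$. Since $\lambda\le K$, we also have $\nu\ge K^{-1/4}$.

Choose a maximizer $p^*$ in (2) that is a probability vector. Lemma 2 gives $\sum_s\delta_sp_s^*\le K/\lambda$, so at least half of its mass lies on $\{\delta_s\le K/2\}$. Restricting and renormalizing gives $p$ with $\|p\|_\Omega\le2\sqrt K/\lambda$. Let $v$ be as in Lemma 4, and write
$$S=\Big(\sum_sp_s\bar b_s^2\Big)^{1/2},\qquad S'=\Big(\sum_sp_s(b_s-\bar b_s)^2\Big)^{1/2}.$$

By Lemma 4, the $p$-mass of $\{s:|\bar b_s|\le3\nu\beta\}$ has mean at most $C\nu$, and $\mathbb E\mathcal L(v)\le C\nu^4\beta^2$. Markov's inequality and part 3) show that, outside an event of probability $C\nu$,
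$$S\ge2\nu\beta,\qquad S'\le\nu\beta,\qquad\mathcal L(v)\le\nu^2\beta^2.$$
Then $\mathcal L(v)+\langle b,v\rangle\le\nu^2\beta^2-S(S-S')<0$. By Lemma 3, $v$ is a descent direction. ∎

Theorem 1 concerns the objective itself. Below the threshold, even an exact solver for (1) is likely to return a wrong filter.

### 3.3 Geometry above the Threshold

Split the channels into two halves whose sizes differ by at most one. Within each half, choose $k=\lceil\log_2(2N)\rceil$ disjoint batches of $m=\lfloor L/(2k)\rfloor$ channels. The batches need not respect the blocks. Write $X_{n,I}$ for the restriction of row $n$ to a batch $I$.

Let $\mathcal E$ be the event that, for all $n\in\Omega$ and all $l,j,I$,
$$X_{nl}^2\le C\Lambda,\qquad\big(\|X_n^j\|_2-\sqrt B\big)^2\le C\Lambda,\qquad\|X_{n,I}\|_2^2\ge m/2.$$
If $L\ge C\Lambda^4$, then $\mathbb P(\mathcal E^c)\le(NL)^{-12}$. The event $\mathcal E$, the block norms and $\tau$ depend only on the absolute values of the entries. After conditioning on these values, the signs remain independent. For $\xi\in V$, put $\|\xi\|_w=\max_{s\ne0}|\xi_s|/w_s$.

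**Lemma 5.** *Let $L\ge C\lambda\Lambda^4$, and condition on absolute values satisfying $\mathcal E$. Suppose $\xi\in V$ does not depend on the signs in one of the halves. With probability at least $1-(NL)^{-12}$, all $v\in V$ satisfy*
$$|\langle\xi,v\rangle|\le\|\xi\|_w\Big(\alpha\mathcal L(v)+\frac1{2N}\sum_{s\ne0}w_s|v_s|\Big),\qquad\alpha=\frac{C\Lambda^2\sqrt B}{L}.\tag{4}$$

*Proof.* We approximate $\xi$ by $W\star X$, with $W$ supported outside $\Omega$. The numbers $\pi_{ns}$ distribute each coordinate of $\xi$ among the available rows, and each batch halves the error. See Section S2. ∎

**Theorem 2.** *Let $\Omega$ be non-uniform and let $B$ divide $L$. If $LB\ge C\lambda^2\log^8(NL)$, then the targets are sharp local minimizers of (1) with probability at least $1-N^{-8}$.*

*Proof.* Since $L\ge\sqrt{LB}$, Lemma 5 applies. Using it for each $\xi=w_se_s$ and summing gives
$$\sum_{s\ne0}w_s|v_s|\le2N\alpha\mathcal L(v).\tag{5}$$
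In particular, $\mathcal L$ is a norm on $V$.

Write $b=b^1+b^2$ according to the two halves. Given the absolute values, $b_s^i$ is an off-diagonal quadratic form in the signs of half $i$. Its squared coefficients sum to at most $C\Lambda\|U\|_F^2$. The minimizing property of $\tau$ gives
$$\|U\|_F^2\le\sum_{n\in\Omega,j}\big(1-\|X_n^j\|_2/\sqrt B\big)^2\le C\Lambda\beta^2.$$
By (T1), each bound $|b_s^i|\le C\Lambda^2\beta$ fails with probability at most $(NL)^{-12}$. When all of them hold, (3) gives $\|b^i\|_w\le C\Lambda^2\lambda\sqrt L/B$.

Apply Lemma 5 to $b^1$ and $b^2$, each time using the opposite half. By (4) and (5),
$$|\langle b,v\rangle|\le2\alpha\big(\|b^1\|_w+\|b^2\|_w\big)\mathcal L(v)\le\frac{C\lambda\Lambda^4}{\sqrt{LB}}\mathcal L(v)\le\frac12\mathcal L(v).$$
The total failure probability is at most $(3N+2)(NL)^{-12}\le N^{-8}$. ∎

Theorems 1 and 2 place the transition at $LB\approx\lambda^2$. Grouping $B$ channels divides the required number of channels by $B$, until all channels form one group at $L\approx\lambda$.

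## 4 Extension to Global Exactness

We now take $B=L$ and write $\Phi=\Phi_L$. We rescale $X$ so that its nonzero entries have variance $1/L$, which does not change $\Phi$. Define
$$\rho_n(u)=\|(u\circledast X)_n\|_2,\qquad\phi(t)=\min\{|t|,t^2\},$$
$$D_n(u,u')=\langle(u\circledast X)_n,(u'\circledast X)_n\rangle-\mathbb E\langle(u\circledast X)_n,(u'\circledast X)_n\rangle.$$
Thus $D_n(u,u)=\rho_n(u)^2-\sigma_n(u)^2$.

### 4.1 Uniform Estimates

**Lemma 6.** *Let $L\ge C(K/\delta)\log^2N$. With probability at least $1-N^{-9}$, we have $0.9\le\|X_n\|_2\le1.1$ for $n\in\Omega$, and all $u$ satisfy*
$$\sum_n\rho_n(u)^2\le2K\|u\|_2^2,\qquad\sum_{n\notin\Omega}\rho_n(u)^2\ge\frac78\sum_{n\notin\Omega}\sigma_n(u)^2.\tag{6}$$

*Proof.* These bounds concern two fixed quadratic forms and follow from scalar and matrix concentration. See Section S3. ∎

**Lemma 7.** *Let $\eta=C\log^8N/L$. With probability at least $1-N^{-9}$,*
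$$\sum_{n\in T}\phi(D_n(u,u'))\le\eta K$$
*for all $u,u'$ in the Euclidean unit ball and all $T\subseteq\mathbb Z_N$ with $|T|\le K$.*

*Proof.* We decouple, then chain in a norm that sees only $K$ rows at a time. In that norm the entropy of the unit ball is governed by $K$, up to logarithms of $N$. See Section S4. ∎

### 4.2 Geometry of the Sublevel Set

In the next two propositions, assume the conclusions of Lemmas 6 and 7, and put $\mu=\eta K/\delta$. We use the identity
$$\Phi(u)^2=\max_{t>0}\sum_n\big(2t\rho_n(u)-t^2\rho_n(u)^2\big).\tag{7}$$

**Proposition 1.** *If $\|u\|_2=1$ and $\Phi(u)^2\le K$, then $1-\|u\|_\infty^2\le C\mu$.*

*Proof.* For $\rho\ge0$ and $0\le\sigma\le1$, we claim that
$$2\rho-\rho^2-\sigma^2\ge\big(2\rho^2-\tfrac32\sigma^2\big)(1-\sigma^2)-8(\rho-\sigma)^2\,\mathbf 1\{\max(\rho,\sigma)>\tfrac12\}.\tag{8}$$
If $\rho,\sigma\le\frac12$, this follows from $2\rho-\rho^2\ge2\rho^2$ and $\frac32(1-\sigma^2)\ge1$. Otherwise, combine
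$$2\rho-\rho^2-\sigma^2=2\rho(1-\sigma)-(\rho-\sigma)^2,$$
$$2\rho^2-\tfrac32\sigma^2=\rho\sigma+\tfrac{13}2(\rho-\sigma)^2-\tfrac12(3\rho-4\sigma)^2,$$
and $\rho\sigma(1-\sigma^2)\le2\rho(1-\sigma)$.

Sum (8) over $n$, with $\rho=\rho_n(u)$ and $\sigma=\sigma_n(u)$. By (7) with $t=1$, the left side sums to at most zero.

By (6), the indicator is nonzero on at most $12K$ rows. On those rows, $(\rho_n-\sigma_n)^2\le4\phi(D_n(u,u))$. Splitting them into twelve sets and applying Lemma 7 bounds their total contribution by $C\eta K$.

Next, $1-\sigma_n^2=\sum_tu_t^2\mathbf 1\{n\notin\Omega+t\}$. Applying (6) to every shift of $u$ and averaging with weights $u_t^2$ gives
$$\sum_n\rho_n^2(1-\sigma_n^2)\ge\tfrac78P,\qquad P=\sum_n\sigma_n^2(1-\sigma_n^2)=\sum_{s,t}u_s^2u_t^2\delta_{s-t}.$$
Hence $0\ge(\frac74-\frac32)P-C\eta K$. Finally, $P\ge\delta(1-\sum_su_s^4)\ge\delta(1-\|u\|_\infty^2)$. ∎

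Proposition 1 confines all competitors to neighborhoods of the targets. The next result removes them.

**Proposition 2.** *Let $u=\sqrt{1-r^2}\,e_0+v$, where $v\in V$ and $r=\|v\|_2>0$. If $r$ and $\mu$ are below a sufficiently small absolute constant, then $\Phi(u)>\Phi(e_0)$.*

*Proof.* Put $a_n=\|X_n\|_2$, $\tau=\sum a_n/\sum a_n^2\in[1/1.1,1/0.9]$, and $\psi(\rho)=2\tau\rho-\tau^2\rho^2$. By (7),
$$\Phi(u)^2-\Phi(e_0)^2\ge\sum_{n\notin\Omega}\psi(\rho_n(v))+\sum_{n\in\Omega}\big[\psi(\rho_n(u))-\psi(a_n)\big].\tag{9}$$
Let $Q=\sum_s\delta_sv_s^2$. Since $Q\ge\delta r^2$, we have $r^2\eta K\le\mu Q$.

*Rows outside $\Omega$.* For $r\le0.1$ and $\rho\ge0$,
$$\psi(\rho)\ge\frac{\rho^2}{2r}-\frac{\rho^2}{r}\mathbf 1\{\rho>2r\}.$$
By (6), at most $K/2$ rows have $\rho_n(v)>2r$. On each of them, $D_n(v/r,v/r)\ge\frac34\rho_n(v)^2/r^2\ge3$. Lemma 7 therefore bounds the sum of $\rho_n(v)^2$ over these rows by $\frac43r^2\eta K$. Using (6) again, the first sum in (9) is at least $(\frac7{16}-\frac43\mu)Q/r$.

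*Rows in $\Omega$.* Put $d_n=\rho_n(u)-a_n$. The vectors $z=(u-e_0)/(2r)$ and $z'=(u+e_0)/2$ lie in the unit ball, and
$$(\rho_n(u)+a_n)d_n=\sigma_n(u)^2-1+4rD_n(z,z').$$
The triangle inequality also gives
$$d_n^2\le4r^2\rho_n(z)^2\le4r^2\big(2+\phi(D_n(z,z))\big).$$
Use the first relation when $|D_n(z,z')|\le1$ and the second otherwise. In both cases,
$$d_n^2\le C\big(1-\sigma_n(u)^2\big)^2+Cr^2\big[\phi(D_n(z,z'))+\phi(D_n(z,z))\big].$$
For $n\in\Omega$, the numbers $1-\sigma_n(u)^2$ lie in $[0,r^2]$ and sum to $Q$. Thus $\|d\|_2^2\le C(r^2+\mu)Q$. Moreover,
$$\sum_{n\in\Omega}(1-\tau a_n)^2\le\sum_{n\in\Omega}(1-a_n)^2\le\sum_{n\in\Omega}\phi(D_n(e_0,e_0))\le\eta K.$$
Since $\psi(a_n+d_n)-\psi(a_n)=2\tau(1-\tau a_n)d_n-\tau^2d_n^2$, the second sum in (9) is at least
$$-C\big(r\eta K+\|d\|_2^2/r\big)\ge-C(r^2+\mu)Q/r.$$
The right side of (9) is therefore at least $\big(\frac7{16}-C(r^2+\mu)\big)Q/r>0$. ∎

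**Theorem 3.** *Let $\Omega$ be non-uniform and let $L\ge C(K/\delta)\log^8N$. With probability at least $1-N^{-8}$, for every invertible filter, the global minimizers of (1) with $B=L$ are exactly the targets.*

*Proof.* Lemmas 6 and 7 apply, and $\mu$ is as small as required. By Cauchy–Schwarz, $\Phi(e_0)^2\le K$. Let $u$ be a unit vector with $\Phi(u)\le\Phi(e_0)$. After a shift and a sign change, Proposition 1 gives $u=\sqrt{1-r^2}\,e_0+v$ with $v\in V$ and $r^2\le C\mu$. Proposition 2 forces $r=0$. Lemma 1 completes the proof. ∎

The smoothed objective of [1] converges uniformly on the sphere to a multiple of this objective as its smoothing parameter tends to zero. On the event of Theorem 3, its global minimizers therefore approach the targets with $L$ held fixed.

## 5 Examples

**Proposition 3.** *The overlap index has the following values.*

1) *Include each index in $\Omega$ independently with probability $\theta$, where $\theta(1-\theta)N\ge C\log N$. With probability at least $1-N^{-8}$, the support is non-uniform and*
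$$\frac1{4(1-\theta)}\le\lambda\le\frac K\delta\le\frac{12}{1-\theta}.$$

2) *If $\Omega=H\setminus\{0\}$ for a subgroup $H$ of order $K+1\ge3$, then $\lambda=K/\delta=K$.*

3) *If $\Omega=\{0,\dots,K-1\}$ and $K\le N/2$, then $\delta=1$ and $\sqrt K\le\lambda\le\sqrt{2K}$.*

*Proof.* 1) For each $s\ne0$, the cycles of the shift by $s$ contain at least $N/3$ disjoint pairs $(n-s,n)$. These contribute to $\delta_s$ independently, each with probability $\theta(1-\theta)$. Chernoff and union bounds give $\delta\ge\theta(1-\theta)N/6$, $K\le2\theta N$ and $N-K\le2(1-\theta)N$. Apply Lemma 2.

2) Here $\delta=1$, and the indicator $v$ of $\Omega$ has $\|v\|_\Omega=\sqrt K$. Thus $\lambda\ge K$.

3) Clearly $\delta=1$, so Lemma 2 gives the lower bound. Assign each $s\notin\Omega$ to row $s$, and each $1\le s<K$ to row $s+K-1$. The assigned row belongs to $\Gamma_s$, and no row is used more than twice. Hence $\|v\|_1\le\sqrt2\|v\|_\Omega$. ∎

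The resulting channel counts, up to powers of $\log N$, are as follows.

| Support | $\ell_1$, local | $\ell_{2,1}$, local | $\ell_{2,1}$, global |
|---|---|---|---|
| Random, density $\theta$ | $(1-\theta)^{-2}$ | $(1-\theta)^{-1}$ | $(1-\theta)^{-1}$ |
| Punctured subgroup | $K^2$ | $K$ | $K$ |
| Interval | $K$ | $\sqrt K$ | between $\sqrt K$ and $K$ |

The punctured subgroup is a worst case, since $\lambda\le K$ always holds. The $\ell_1$ column is also a lower bound for global exactness, so the first two rows separate the global estimators as well. For random supports with $\theta\le1/2$, both objectives are locally exact with polylogarithmically many channels.

## 6 Conclusion

For every non-uniform support, local exactness with blocks of $B$ channels begins at $LB\approx\lambda^2$, up to logarithmic factors. The joint objective thus needs the square root of the number of channels needed by the entrywise objective. For random and worst-case supports, about the same number of channels makes the joint objective globally exact.

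We have not determined the global threshold when $\lambda$ is much smaller than $K/\delta$. Whether $\lambda$ also governs it is open, and intervals are a natural first case.

# Supplementary Material

## S1 Proof of Lemma 4

Write $\bar b_s=\sum_{n,j}\zeta^s_{nj}$, where $n\in\Omega\cap(\Omega+s)$ and $\zeta^s_{nj}=\langle\bar U_n^j,X_{n-s}^j\rangle$. Each summand is distributed as $1-\bar\tau\chi$ times an independent standard Gaussian. We have
$$1-\bar\tau\chi=\frac{\operatorname{Var}\chi}{B}-\bar\tau(\chi-\mathbb E\chi),\qquad\mathbb E(1-\bar\tau\chi)^2=\frac{\operatorname{Var}\chi}{B}.$$
The variance of $\chi$ is positive and tends to $1/2$ as $B\to\infty$, so it lies between positive absolute constants. Since $\bar\tau\le B^{-1/2}$, Gaussian concentration gives
$$\mathbb E(\zeta^s_{nj})^2\ge c/B,\qquad\|\zeta^s_{nj}\|_{L^4}\le C/\sqrt B.$$

*Part 1).* Each summand depends on two distinct blocks and is odd in each. For fixed $s$, two summands are therefore uncorrelated unless they use the same pair of blocks. That requires $2s=0$, and their covariance is then $\operatorname{tr}(\Sigma^2)$, where $\Sigma=\mathbb E[(\bar U_n^j)^\top X_n^j]$. By rotation invariance, $\Sigma$ is scalar. Its trace is $\mathbb E\chi-\bar\tau B=0$, so this covariance also vanishes.

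There are $(K-\delta_s)J\ge KJ/2$ summands, so $c\beta^2\le\operatorname{Var}\bar b_s\le C\beta^2$. Their dependency graph has degree at most two, and (T2) proves 1). Splitting the summands into three families of independent variables also gives $\|\bar b_s\|_{L^4}\le C\beta$.

*Part 2).* For $n\notin\Omega$,
$$\mathbb E\|(v\circledast X)_n\|_2^2=\sum_{s,t\in n-\Omega}p_sp_t\,\mathbb E\big[\bar b_s\bar b_t\langle X_{n-s},X_{n-t}\rangle\big].$$
When $s=t$, the expectation is at most $C\beta^2L$ by Cauchy–Schwarz.

When $s\ne t$, expand it into products $\zeta^s_{aj}\zeta^t_{a'j'}\langle X_{n-s}^{j''},X_{n-t}^{j''}\rangle$. Regard each factor as an edge joining its two blocks. By oddness, a product has mean zero unless every block meets an even number of edges. Three loopless edges with this property form a triangle.

There are $J$ choices for the last edge. Each other edge must touch it, which leaves at most four choices for each. By Hölder's inequality, each surviving expectation has absolute value at most $CB^{-1}\sqrt B\le C$. Their total is at most $CJ\le C\beta^2L/K$.

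Since $(\sum_{s\in n-\Omega}p_s)^2\le K\sigma_n(p)^2$, it follows that
$$\mathbb E\|(v\circledast X)_n\|_2^2\le C\beta^2L\,\sigma_n(p)^2.$$
Now use $\mathcal L(v)\le\sqrt J\sum_{n\notin\Omega}\|(v\circledast X)_n\|_2$ and $\sqrt{JL}=\beta\sqrt{LB/K}$.

*Part 3).* We have $b-\bar b=(\bar\tau-\tau)\,X\star X$ and
$$\tau-\bar\tau=\|X\|_F^{-2}\sum_{n\in\Omega,j}\big(\|X_n^j\|_2-\bar\tau\|X_n^j\|_2^2\big).$$
The $KJ$ summands are independent and centered, with variance at most $\|\chi\|_{L^4}^2\|1-\bar\tau\chi\|_{L^4}^2\le C$. Also, $\mathbb E(X\star X)_s^2\le2KL$.

The event $\mathcal A=\{\|X\|_F^2\ge KL/2\}$ fails with probability at most $8/K$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(\sum_sp_s(b_s-\bar b_s)^2\Big)^{1/2}\Big]\le\frac{C\sqrt{KJ}\sqrt{KL}}{KL}=\frac C{\sqrt B}\le\frac{C\beta}{\sqrt K}.$$
Markov's inequality proves 3). ∎

## S2 Proof of Lemma 5

Use the half whose signs are independent of $\xi$. For a batch $I$ in that half, define
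$$W_{nl}=\sum_{s\in n-\Omega}\pi_{ns}\xi_s\frac{X_{n-s,l}}{\|X_{n-s,I}\|_2^2}\qquad(n\notin\Omega,\ l\in I),$$
and set all other entries to zero. We apply (T1) with $t=20\Lambda$ throughout. Note that $m\ge cL/\Lambda$.

By Lemma 2 and $\mathcal E$, the squared coefficients of the signs in $W_{nl}$ sum to at most $C\Lambda\|\xi\|_w^2/m^2$. Hence
$$|W_{nl}|\le C\Lambda^2\|\xi\|_w/L.\tag{10}$$

For $a\ne0$, expand $(W\star X)_a=\sum_{n\in\Gamma_a}\sum_{l\in I}W_{nl}X_{n-a,l}$. The terms with $s=a$ sum to $\sum_{n\in\Gamma_a}\pi_{na}\xi_a=\xi_a$.

The other terms form an off-diagonal quadratic form in the signs. Distinct triples $(n,s,l)$ give distinct ordered pairs of signs. By Lemma 2, $\mathcal E$ and (3), the squared coefficients sum to at most
$$\sum_{n\in\Gamma_a}\sum_{s\in n-\Omega}\pi_{ns}^2\xi_s^2\,\frac{C\Lambda}{m}\le\frac{C\Lambda\delta_a}{m}\|\xi\|_w^2\le\frac{C\Lambda\lambda}{m}w_a^2\|\xi\|_w^2.$$
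Thus (T1) and the hypothesis on $L$ give
$$\|\xi-W\star X\|_w\le C\sqrt{\lambda\Lambda^3/m}\,\|\xi\|_w\le\tfrac12\|\xi\|_w.$$

The residual does not depend on the signs of the unused batches in this half. We may therefore repeat the construction on the residual, using each of the $k$ batches once. At most $2NL$ applications of (T1) are needed, which gives the stated probability.

The matrices constructed occupy disjoint columns, so their sum $W$ still satisfies (10). It also satisfies $\|\xi-W\star X\|_w\le\|\xi\|_w/(2N)$. Finally,
$$|\langle W\star X,v\rangle|=|\langle W,v\circledast X\rangle|\le\sqrt B\max_{n,l}|W_{nl}|\,\mathcal L(v),$$
and (4) follows. ∎

## S3 Proof of Lemma 6

Each unnormalized Fourier coefficient of $x_l$ has a squared modulus with mean $K/L$ and subexponential norm at most $CK/L$. Bernstein's inequality, a union bound over frequencies and Parseval's identity give the first bound in (6). Gaussian concentration gives the bounds on $\|X_n\|_2$.

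Let $M_l$ have entries $x_l(n-s)/\sqrt{\delta_s}$ for $n\notin\Omega$ and $s\ne0$, and put $A_l=M_l^\top M_l$. Then $\mathbb EA_l=I/L$ and $\|A_l\|\le\|\widehat x_l\|_\infty^2/\delta$. Consequently,
$$\mathbb P\big(\|A_l\|>tK/(L\delta)\big)\le2Ne^{-ct}.$$
Replace $A_l$ by zero when its norm exceeds $a=CK\log N/(L\delta)$. Integrating the tail, and using $K/\delta\le N$, shows that this changes its mean by at most $1/(100L)$ in norm.

By (T3), the truncated matrices sum to at least $\frac78I$ with probability at least $1-N^{-10}$. Their sum is dominated by $\sum_lA_l$, which proves the second bound in (6). ∎

## S4 Proof of Lemma 7

*Nets.* Let $\|u\|_\#$ be the largest spectral norm of a submatrix $\mathcal C(u)_{T,\Omega}$ with $|T|\le K$. Then
$$\|u\|_2/\sqrt N\le\|u\|_\#\le\sqrt K\|u\|_2.$$
For a standard Gaussian vector $\gamma$, we claim that
$$\mathbb E\|\gamma\|_\#\le M:=C\sqrt K\log^{5/2}N.$$
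If $CK\log^4N\le N$, transpose the circulant matrix, enlarge $\Omega$ to $\lceil CK\log^4N\rceil$ rows, and apply (T4). This bounds the median, and the mean of a Gaussian norm is at most a constant times its median. Otherwise, use $\mathbb E\|\mathcal C(\gamma)\|\le C\sqrt{N\log N}$.

By (T5), the Euclidean unit ball contains nets $\mathcal N_j$ of radius $CM2^{-j}$ in $\|\cdot\|_\#$, with $\log|\mathcal N_j|\le4^j$ and $\mathcal N_0=\{0\}$. For some $j_*\le C\log N$, the set $\mathcal N_{j_*}$ is also a Euclidean $1/4$-net.

*Decoupling.* Fix an integer $1\le t\le K$ and put $q=12\log N$. Let $X'$ be an independent copy of $X$. With suprema over the unit ball, define
$$\Theta_t=\sup_{u,u'}\max_{|T|=t}\sum_{n\in T}|D_n(u,u')|,$$
$$F(u,u')=\max_{|T|=t}\sum_{n\in T}|\langle(u\circledast X)_n,(u'\circledast X')_n\rangle|.$$
The matrices $X^\pm=(X\pm X')/\sqrt2$ are independent copies of $X$. Every bilinear map $\mathcal B$ satisfies
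$$\mathcal B(X,X)-\mathcal B(X',X')=\mathcal B(X^+,X^-)+\mathcal B(X^-,X^+).$$
Jensen's inequality therefore gives $\|\Theta_t\|_{L^q}\le2\|\sup F\|_{L^q}$.

*Chaining.* Since $F$ is a seminorm in each argument, its supremum is at most twice its maximum over $\mathcal N_{j_*}\times\mathcal N_{j_*}$. Let $u^{(j)}$ be a point of $\mathcal N_j$ nearest to $u$ in $\|\cdot\|_\#$. For $u,u'\in\mathcal N_{j_*}$,
$$F(u,u')\le\sum_{j=1}^{j_*}\Big[F\big(u^{(j)},u'^{(j)}-u'^{(j-1)}\big)+F\big(u^{(j)}-u^{(j-1)},u'^{(j-1)}\big)\Big].$$
Consider the first kind of term. The second is handled by exchanging $X$ and $X'$. At level $j$ there are at most $\exp(C4^j)$ possible pairs $(z,d)$ of arguments, and they satisfy $\|z\|_2\le1$, $\|d\|_2\le2$ and $\|d\|_\#\le CM2^{-j}$.

Condition on $X$, and let $\omega_n$ be a unit vector along $(z\circledast X)_n$, chosen arbitrarily if that row vanishes. Since $\sum_{n\in T}\rho_n(z)^2\le t+\Theta_t$, Cauchy–Schwarz gives
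$$F(z,d)\le\sqrt{t+\Theta_t}\;G(z,d),\qquad G(z,d)=\max_{|T|=t}\Big(\sum_{n\in T}\langle\omega_n,(d\circledast X')_n\rangle^2\Big)^{1/2}.$$
Each inner product is centered Gaussian with variance at most $4/L$, so $G(z,d)$ has conditional mean at most $C\sqrt{K\log N/L}$. As a function of the standard Gaussian entries of $\sqrt LX'$, it is $\|d\|_\#/\sqrt L$-Lipschitz.

Gaussian concentration and a union bound show that the maximum of $G$ at level $j$ has conditional $L^q$ norm at most
$$C\sqrt{K\log N/L}+CM2^{-j}(2^j+\sqrt q)/\sqrt L.$$
Summing over $j$ and integrating over $X$ gives
$$\|\Theta_t\|_{L^q}\le A\sqrt{t+\|\Theta_t\|_{L^q}},\qquad A=\frac{CM\log N}{\sqrt L}.$$
The left side is finite, so $\|\Theta_t\|_{L^q}\le A\sqrt t+A^2$.

*Summation.* By Markov's inequality and a union bound, with probability at least $1-N^{-11}$ we have $\Theta_t\le e(A\sqrt t+A^2)$ for every $t\le K$. For any $u,u'$ in the unit ball, the $t$-th largest value of $|D_n(u,u')|$ is then at most $e(A/\sqrt t+A^2/t)$. Its image under $\phi$ is at most $CA^2/t$. Summing over $t\le K$ gives
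$$\sum_{n\in T}\phi(D_n(u,u'))\le CA^2\log N\le\frac{CK\log^8N}{L}$$
for every $T$ with $|T|\le K$. ∎
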